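# A Short Proof of Holistic Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions computed from data can disappoint because the sample is finite, noisy, or partly fake. Bennouna, Van Parys and Lucas proved that, with all three effects present, their holistic robust predictor underestimates the cost of some decision with probability at most $\exp(-rT+O(1))$. They also proved that no predictor with this rate is less conservative. We give elementary proofs of both results. For the first, we write down a feasible point of the robust problem: the true distribution, reweighted by a histogram of the sample. One coupling and a count of histograms complete the proof, and they give a strictly better exponent. Rounding the histogram gives the explicit finite-sample constant. The second result follows from the law of large numbers and a change of measure. No large deviation theory on spaces of measures and no duality is needed.

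## 1 Introduction

We are concerned with the stochastic optimization problem
$$\min_{x\in\mathcal X}\ \mathbb E_{\mathbb P}[\ell(x,\tilde\xi)],$$
where $\mathbb P$ is an unknown distribution on a compact subset $\Sigma$ of a normed space. The decision set $\mathcal X$ is arbitrary, and each loss $\ell(x,\cdot)$ is bounded and measurable. The decision-maker sees data $\xi_1,\dots,\xi_T\in\Sigma$ with empirical distribution $\hat{\mathbb P}_T$, and minimizes a *predictor* $\hat c(x,\hat{\mathbb P}_T)$ in place of the unknown cost.

### 1.1 Robustness

We say that a predictor *disappoints* when
$$\exists x\in\mathcal X:\quad \hat c(x,\hat{\mathbb P}_T)<\mathbb E_{\mathbb P}[\ell(x,\tilde\xi)].$$
This event ranges over all decisions, so it covers the one that is eventually selected. A *robust* predictor disappoints with probability decaying at a prescribed exponential rate $r$. An *efficient* predictor is the smallest robust one.

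### 1.2 Sources of Overfitting

**Statistical error.** A clean sample $\zeta_1,\dots,\zeta_T$ is drawn independently from $\mathbb P$. For such data and a fixed decision, Van Parys et al. (2021) show that the worst case over a Kullback–Leibler (KL) ball is efficient. On an infinite $\Sigma$, Liu et al. (2023) show that this predictor can fail to be robust uniformly in $x$, and that smoothing the ball restores uniformity. Such smoothing goes back to Zeitouni and Gutman (1991) in hypothesis testing.

**Noise and misspecification.** Small perturbations of all data points are the subject of adversarial training (Madry et al., 2018). Arbitrary changes to a few points are the subject of robust statistics (Huber, 1981). Both are allowed here. An adversary of *power* $(\mathcal N_0,\alpha_0)$ inspects the whole clean sample and outputs $\xi_1,\dots,\xi_T\in\Sigma$ such that
$$\xi_t-\zeta_t\in\mathcal N_0\quad\text{for all but at most }\alpha_0T\text{ indices }t.$$

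Bennouna, Van Parys and Lucas (2022), henceforth [BVL], treat the three sources together. For a Borel set $\mathcal N\ni0$ and numbers $\alpha,r\ge0$, they define
$$\mathrm{LP}_{\mathcal N}(\mu,\nu)=\inf\big\{\gamma(\{(\xi,\zeta):\xi-\zeta\notin\mathcal N\}) : \gamma\text{ a coupling of }\mu\text{ and }\nu\big\},$$
$$\mathcal U(\hat{\mathbb P})=\big\{\mathbb P' : \exists\,\mathbb Q,\ \ \mathrm{LP}_{\mathcal N}(\hat{\mathbb P},\mathbb Q)\le\alpha,\ \ \mathrm{KL}(\mathbb Q\|\mathbb P')\le r\big\},$$
and the *holistic robust* (HR) predictor
$$\hat c^{\mathcal N,\alpha,r}_{\mathrm{HR}}(x,\hat{\mathbb P})=\sup_{\mathbb P'\in\mathcal U(\hat{\mathbb P})}\mathbb E_{\mathbb P'}[\ell(x,\tilde\xi)].$$
We call an adversary *admissible* if $\mathcal N_0$ is a compact subset of the interior $\mathcal N^\circ$ and $\alpha_0<\alpha$.

The main theorem of [BVL], their Theorem 3.1, states that HR is robust against admissible adversaries. Its converse, their Theorem 3.2, states that HR is efficient. The first proof goes through large deviations and metric entropy in the space of all distributions on $\Sigma$. The second first solves the optimization problem that defines HR. This raises a question.

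> *Can both results be obtained directly from the definition of the ambiguity set?*

### 1.3 Contributions

We show that they can. A deterministic lemma removes the adversary and reduces the problem to a finite histogram (Lemma 2.1). Shrinking that histogram toward its mean proves the main theorem in a few lines (Theorem 3.1). Rounding it toward its mean gives the explicit constant (Proposition 3.2). Finally, every point of the ambiguity set yields a hard instance, so efficiency can be proved without locating a worst case (Theorem 3.3).

Three details in the printed statements of [BVL] need a precise reading or a correction. Section 3.4 describes them and shows that our formulations are forced. We do not revisit the computational reformulations in [BVL] or their oblivious adversaries.

**Notations.** Distributions are Borel probability measures on $\Sigma$, and $\mathcal B(0,\delta)$ is the closed ball of radius $\delta$. We set $\mathrm{KL}(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise. For probability vectors,
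$$\mathrm{TV}(p,q)=\sum_i(p_i-q_i)^+=\sum_i(q_i-p_i)^+.$$
The inflated loss is $\ell^{\mathcal N}(x,\xi)=\sup\{\ell(x,\zeta):\zeta\in\Sigma,\ \xi-\zeta\in\mathcal N\}$. For an event that is not measurable, $\mathrm{Prob}$ means outer probability.

## 2 Robustness Against Noise and Misspecification

HR cannot disappoint when $\mathbb P\in\mathcal U(\hat{\mathbb P}_T)$. We therefore look for a distribution $\mathbb Q$ that is close to the data in $\mathrm{LP}_{\mathcal N}$ and close to $\mathbb P$ in KL. The empirical distribution of the clean sample will not do, as it is usually singular with respect to $\mathbb P$. However, $\mathbb Q$ appears only in the analysis and may depend on $\mathbb P$. So we spread each clean point over a small cell according to $\mathbb P$.

Given an adversary of power $(\mathcal N_0,\alpha_0)$, fix $\delta>0$ and $\varepsilon\in[0,1)$ with
$$\mathcal N_0+\mathcal B(0,\delta)\subseteq\mathcal N,\qquad \alpha_0+\varepsilon\le\alpha. \tag{1}$$
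For an admissible adversary this is possible with $\varepsilon>0$.

By compactness, partition $\Sigma$ into Borel cells $A_1,\dots,A_m$ of diameter at most $\delta$. Cells of zero $\mathbb P$-mass almost surely contain no clean point. We discard them, which only lowers $m$. Put
$$p_i=\mathbb P(A_i),\qquad \hat p_i=\tfrac1T\,\#\{t:\zeta_t\in A_i\}.$$

**Lemma 2.1 (Reduction to a histogram).** *For any probability vector $q$, the distribution $\mathbb Q=\sum_i q_i\,\mathbb P(\,\cdot\mid A_i)$ satisfies*
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathrm{KL}(q\|p),\qquad \mathrm{LP}_{\mathcal N}(\hat{\mathbb P}_T,\mathbb Q)\le\alpha_0+\mathrm{TV}(\hat p,q).$$
*In particular, if $\mathrm{TV}(\hat p,q)\le\varepsilon$ and $\mathrm{KL}(q\|p)\le r$, then $\mathbb P\in\mathcal U(\hat{\mathbb P}_T)$.*

The proof is in Appendix A. The last condition involves only the clean histogram. The adversary, the loss and the decision set have all dropped out.

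## 3 Holistic Robustness

### 3.1 The Out-of-sample Guarantee

It remains to choose $q$. We spend the spare budget $\varepsilon$ on moving the histogram toward the truth:
$$q=(1-\varepsilon)\hat p+\varepsilon p. \tag{2}$$
By convexity, this multiplies the divergence from $p$ by at most $1-\varepsilon$. The resulting gain in the exponent absorbs the polynomial number of histograms. Appendix B contains the proofs for this section.

**Theorem 3.1 (Uniform guarantee).** *Under (1), for every $\mathbb P$ and every $T\ge1$,*
$$\mathrm{Prob}\Big(\exists x\in\mathcal X:\ \hat c^{\mathcal N,\alpha,r}_{\mathrm{HR}}(x,\hat{\mathbb P}_T)<\mathbb E_{\mathbb P}[\ell(x,\tilde\xi)]\Big)\le\mathrm{Prob}\big(\mathbb P\notin\mathcal U(\hat{\mathbb P}_T)\big)\le(T+1)^m e^{-rT/(1-\varepsilon)}.$$
*For an admissible adversary, both probabilities are therefore at most $\exp(-rT+O(1))$. The constant does not depend on $\mathbb P$, $\mathcal X$ or $\ell$.*

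To make the constant independent of $r$ as well, we move $\hat p$ toward $p$ onto a grid whose size does not depend on $T$.

**Proposition 3.2 (Finite-sample guarantee).** *Under (1) with $\varepsilon>0$, for every $\mathbb P$, $r\ge0$ and $T\ge1$,*
$$\mathrm{Prob}\big(\mathbb P\notin\mathcal U(\hat{\mathbb P}_T)\big)\le(4/\varepsilon)^m e^{-rT}.$$

### 3.2 Efficiency

Suppose that $\mathbb P'\in\mathcal U(\hat{\mathbb P})$, with intermediate distribution $\mathbb Q'$. Informally, a sample from $\mathbb P'$ looks like a sample from $\mathbb Q'$ with probability at least about $e^{-rT}$. An adversary can then turn it into data with empirical distribution close to $\hat{\mathbb P}$. Changing $o(T)$ further points gives exactly $\hat{\mathbb P}$. A robust predictor that sees $\hat{\mathbb P}$ must therefore allow for $\mathbb P'$.

**Theorem 3.3 (Efficiency).** *Let $0\in\mathcal N^\circ$ and $\alpha,r>0$. Suppose that a predictor $\hat c$ satisfies*
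$$\limsup_{T\to\infty}\frac1T\log\mathrm{Prob}(\hat c\text{ disappoints})\le-r \tag{3}$$
*for every $\mathbb P$ and every admissible adversary. Then, for every $x\in\mathcal X$ and every empirical distribution $\hat{\mathbb P}$:*

1. *$\hat c(x,\hat{\mathbb P})\ge\hat c^{\mathcal N^\circ,\alpha,r}_{\mathrm{HR}}(x,\hat{\mathbb P})$;*
2. *$\hat c(x,\hat{\mathbb P})\ge\hat c^{\mathcal N,\alpha,r}_{\mathrm{HR}}(x,\hat{\mathbb P})$, provided that*
$$\ell^{\mathcal N^\circ}(x,\xi)=\ell^{\mathcal N}(x,\xi)\quad\text{for every atom }\xi\text{ of }\hat{\mathbb P}. \tag{4}$$

Theorem 3.1, applied to $\mathcal N^\circ$, shows that $\hat c^{\mathcal N^\circ,\alpha,r}_{\mathrm{HR}}$ itself satisfies (3). It is thus always the least conservative robust predictor.

### 3.3 Relationship with Other Proofs

The robustness proof in [BVL] uses Strassen's theorem to pass from couplings to the Lévy–Prokhorov metric. It then applies a large deviation bound on the space of measures and an estimate of the covering number of that space (Dembo and Zeitouni, 2009, Exercises 4.5.5 and 6.2.19). Lemma 2.1 and the choice (2) replace these three results.

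Their efficiency proof relies on an explicit worst-case distribution. That distribution comes from a conditional value-at-risk formula for LP balls combined with KL duality (their Theorem 2.4 and Lemma 3.5). We use neither. We do retain two of their ideas: moving mass to nearly worst points, and letting the adversary reproduce $\hat{\mathbb P}$. Related guarantees in other data models appear in Bennouna et al. (2023), Liu et al. (2023) and Chan et al. (2024).

Most of our ingredients are classical.

- Counting histograms is the method of types (Csiszár, 1998).
- Csiszár (2006) and Baldasso et al. (2021) prove Sanov's theorem through finite partitions. The reweighted measure in Lemma 2.1 is equation (6.7) of the latter paper.
- With the weights (2), that measure is Barron's histogram estimator with reference measure $\mathbb P$ (Barron et al., 1992).
- Agrawal (2020) and Guo and Richardson (2020) use the same mixture to bound the moment generating function of $T\,\mathrm{KL}(\hat p\|p)$. Their bound would improve the constant in Proposition 3.2 to $\varepsilon^{1-m}$, at the price of a longer proof.
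- The change of measure in Theorem 3.3 is the usual one behind large deviation lower bounds.

Our contribution is the direct route from these ingredients to the HR theorems, together with the rounding argument for Proposition 3.2, which we have not seen elsewhere.

### 3.4 Boundary Cases

The counterexamples mentioned here are given in Appendix C.

**The misspecified fraction.** The statement in [BVL] allows fewer than $\alpha T$ misspecified points. Its proof takes this to mean a fixed fraction $\alpha_0<\alpha$, and so do we. Without a fixed gap, Theorem 3.1 still applies with $\varepsilon=0$ and gives $\exp(-rT+O(\log T))$. In that case $O(1)$ is false (Example C.1).

**The covering number.** With $\varepsilon=\delta$, Proposition 3.2 is the finite-sample bound stated after Theorem 3.1 of [BVL], with one difference. They count balls of *radius* $\delta$, whereas we count cells of *diameter* $\delta$. Our $m$ can be taken no larger than their covering number at radius $\delta/2$. At radius $\delta$ the bound is false (Example C.2). This does not affect their $O(1)$ statement.

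**The boundary of the noise set.** The efficiency proof in [BVL] uses (4), inferring it from continuity of the loss and $\mathrm{cl}(\mathcal N^\circ)=\mathcal N$. The inference is valid when $\xi-\mathcal N\subseteq\Sigma$. It is also valid when $\Sigma$ and $\mathcal N$ are convex, since one can move $\zeta$ slightly toward $\xi$. For general compact $\Sigma$, both the inference and the conclusion can fail (Example C.3). Part 1 of Theorem 3.3 covers every case in which their conclusion is true. Indeed, that conclusion applied to the robust predictor $\hat c^{\mathcal N^\circ,\alpha,r}_{\mathrm{HR}}$ forces it to equal $\hat c^{\mathcal N,\alpha,r}_{\mathrm{HR}}$.

## 4 Conclusion

The two margins in the hypothesis of the main theorem have separate roles. The margin in the noise set pays for replacing $\Sigma$ by finitely many cells. The margin in the misspecified fraction pays for removing the polynomial factor in the method of types. Once they are used in this way, holistic robustness is a statement about a multinomial histogram.

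## Appendix A. Omitted Proof of Section 2

**Proof of Lemma 2.1.** The density $d\mathbb Q/d\mathbb P$ equals $q_i/p_i$ on $A_i$, which gives the KL identity.

For the coupling, hold the clean and observed samples fixed. Draw $t$ uniformly from $\{1,\dots,T\}$ and let $A_I$ be the cell containing $\zeta_t$, so that $I$ has law $\hat p$. Set $J=I$ with probability $\min(1,q_I/\hat p_I)$. Otherwise draw $J$ with weights proportional to $(q_j-\hat p_j)^+$. The second case has total probability $\mathrm{TV}(\hat p,q)$, and $J$ has law $\min(\hat p,q)+(q-\hat p)^+=q$. Finally, draw $\zeta'$ from $\mathbb P(\,\cdot\mid A_J)$.

The pair $(\xi_t,\zeta')$ couples $\hat{\mathbb P}_T$ and $\mathbb Q$. Outside an event of probability at most $\alpha_0+\mathrm{TV}(\hat p,q)$, we have both $\xi_t-\zeta_t\in\mathcal N_0$ and $J=I$. In that case
$$\xi_t-\zeta'=(\xi_t-\zeta_t)+(\zeta_t-\zeta')\in\mathcal N_0+\mathcal B(0,\delta)\subseteq\mathcal N.\qquad\blacksquare$$

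## Appendix B. Omitted Proofs of Section 3

### B.1 Proof of Theorem 3.1

The first inequality holds by the definition of HR. The vector $q$ in (2) satisfies $\mathrm{TV}(\hat p,q)\le\varepsilon$ and, by convexity, $\mathrm{KL}(q\|p)\le(1-\varepsilon)\mathrm{KL}(\hat p\|p)$. Lemma 2.1 therefore gives
$$\mathbb P\notin\mathcal U(\hat{\mathbb P}_T)\ \Longrightarrow\ \mathrm{KL}(\hat p\|p)>r/(1-\varepsilon).$$

A sequence of $T$ cell labels with histogram $g$ is exactly $e^{T\,\mathrm{KL}(g\|p)}$ times as likely under independent sampling from $g$ as from $p$. Hence $\mathrm{Prob}(\hat p=g)\le e^{-T\,\mathrm{KL}(g\|p)}$. There are at most $(T+1)^m$ histograms. Summing over those with $\mathrm{KL}(g\|p)>r/(1-\varepsilon)$ proves the second inequality.

For an admissible adversary, take $\varepsilon>0$. The bound is at most $e^{-rT}\cdot(T+1)^me^{-\varepsilon rT}$, and the second factor is bounded in $T$ when $r>0$. When $r=0$, the claim $\exp(-rT+O(1))$ is trivial. $\blacksquare$

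### B.2 Proof of Proposition 3.2

Let $h=\varepsilon/m$, and let $G$ be the set of probability vectors in $p+h\mathbb Z^m$. Each $g\in G$ is determined by the integers $z_i=\lfloor g_i/h\rfloor\ge0$, whose sum is at most $m/\varepsilon$. Since $1-2^{-\varepsilon}\ge\varepsilon/2$ by concavity,
$$|G|\le\sum_{z\in\mathbb Z_{\ge0}^m}2^{\,m-\varepsilon\sum_iz_i}=\Big(\frac{2}{1-2^{-\varepsilon}}\Big)^m\le(4/\varepsilon)^m.$$

**Rounding.** Start from $q=p$. As long as there are indices with $q_i\ge\hat p_i+h$ and $q_j\le\hat p_j-h$, move mass $h$ from $i$ to $j$. Each move lowers $\mathrm{TV}(\hat p,q)$ by $h$, so the process stops. Every $q_i$ stays between $p_i$ and $\hat p_i$, and in particular $q\in G$. At the end, either all differences $q_i-\hat p_i$ are below $h$, or all differences $\hat p_i-q_i$ are. Thus $\mathrm{TV}(\hat p,q)\le mh=\varepsilon$.

**Markov's inequality.** For fixed $g\in G$, the likelihood ratio $L(g)=\prod_i(g_i/p_i)^{T\hat p_i}$ has mean one. Because $q_i$ lies between $p_i$ and $\hat p_i$, we have $(\hat p_i-q_i)\log(q_i/p_i)\ge0$. Terms with $q_i=0$ also have $\hat p_i=0$ and are omitted. Summing over $i$ gives $\log L(q)\ge T\,\mathrm{KL}(q\|p)$. By Lemma 2.1,
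$$\mathrm{Prob}\big(\mathbb P\notin\mathcal U(\hat{\mathbb P}_T)\big)\le\mathrm{Prob}\big(\mathrm{KL}(q\|p)>r\big)\le\sum_{g\in G}\mathrm{Prob}\big(L(g)>e^{rT}\big)\le|G|\,e^{-rT}.\qquad\blacksquare$$

### B.3 Proof of Theorem 3.3

Replacing $\mathcal N$ by $\mathcal N^\circ$ leaves the admissible adversaries unchanged and makes (4) trivial. So it suffices to prove part 2.

Fix $x$ and drop it from the loss. Let $\hat{\mathbb P}$ be the empirical distribution of $n$ points, with support $S$. Take $\mathbb P'\in\mathcal U(\hat{\mathbb P})$, with intermediate distribution $\mathbb Q'$. We must show that $\hat c(x,\hat{\mathbb P})\ge\mathbb E_{\mathbb P'}[\ell]$.

Mix both $\mathbb P'$ and $\mathbb Q'$ with $\hat{\mathbb P}$, giving $\hat{\mathbb P}$ a small weight $\lambda$. By convexity, the KL and LP bounds become $(1-\lambda)r$ and $(1-\lambda)\alpha$, while the expected loss changes by $O(\lambda)$. We may therefore assume that, for some $r_0$, $\alpha_0$ and some coupling $\gamma$ of $\hat{\mathbb P}$ and $\mathbb Q'$,
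$$\mathrm{KL}(\mathbb Q'\|\mathbb P')<r_0<r,\qquad\gamma(\xi-\zeta\notin\mathcal N)<\alpha_0<\alpha.$$

**The distribution.** Write $\gamma(d\xi,d\zeta)=K(d\xi\mid\zeta)\,\mathbb Q'(d\zeta)$, where $K$ is a probability kernel from $\Sigma$ to the finite set $S$. Set $\pi(d\xi,d\zeta)=K(d\xi\mid\zeta)\,\mathbb P'(d\zeta)$. Then $\frac{d\gamma}{d\pi}(\xi,\zeta)=\frac{d\mathbb Q'}{d\mathbb P'}(\zeta)$.

Fix $\eta>0$. By (4), each $\xi\in S$ has a point $\xi^\star\in\Sigma$ with $\xi-\xi^\star\in\mathcal N^\circ$ and $\ell(\xi^\star)\ge\ell^{\mathcal N}(\xi)-\eta$. Define
$$\phi(\xi,\zeta)=\begin{cases}\xi^\star&\text{if }\xi-\zeta\in\mathcal N,\\ \zeta&\text{otherwise,}\end{cases}$$
and let $\mathbb P$ be the law of $\phi$ under $\pi$. Since $\ell(\phi(\xi,\zeta))\ge\ell(\zeta)-\eta$, we have $\mathbb E_{\mathbb P}[\ell]\ge\mathbb E_{\mathbb P'}[\ell]-\eta$.

**The adversary.** The set $\mathcal N_0=\{0\}\cup\{\xi-\xi^\star:\xi\in S\}$ is finite and contained in $\mathcal N^\circ$. Let $E_T\subseteq\Sigma^T$ consist of the clean samples that can be changed, with power $(\mathcal N_0,\alpha_0)$, into a sample with empirical distribution $\hat{\mathbb P}$. There are finitely many such target samples. The adversary outputs the first reachable one, and leaves the data unchanged if there is none. This rule is measurable and admissible.

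**The change of measure.** Let $T\to\infty$ through multiples of $n$, and draw pairs $(\xi_t,\zeta_t)$ independently from $\gamma$. By the law of large numbers, the following hold almost surely.

- The fraction of indices with $\xi_t-\zeta_t\notin\mathcal N$ tends to a limit below $\alpha_0$. At all other indices, $\xi_t-\phi(\xi_t,\zeta_t)\in\mathcal N_0$.
- The empirical distribution of the $\xi_t$ tends to $\hat{\mathbb P}$ on $S$. Changing $o(T)$ of them therefore makes it exactly $\hat{\mathbb P}$.
- The average of $\log\frac{d\gamma}{d\pi}(\xi_t,\zeta_t)$ tends to $\mathrm{KL}(\mathbb Q'\|\mathbb P')<r_0$.

Consequently, the event
$$F_T=\Big\{\big(\phi(\xi_t,\zeta_t)\big)_{t\le T}\in E_T\ \text{ and }\ \prod_{t\le T}\tfrac{d\gamma}{d\pi}(\xi_t,\zeta_t)\le e^{r_0T}\Big\}$$
satisfies $\gamma^{\otimes T}(F_T)\to1$. It follows that
$$\mathbb P^{\otimes T}(E_T)\ge\pi^{\otimes T}(F_T)\ge e^{-r_0T}\gamma^{\otimes T}(F_T)=(1-o(1))\,e^{-r_0T}.$$

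On $E_T$ the predictor sees $\hat{\mathbb P}$. If $\hat c(x,\hat{\mathbb P})<\mathbb E_{\mathbb P}[\ell]$, it would disappoint on $E_T$, contradicting (3) because $r_0<r$. Hence $\hat c(x,\hat{\mathbb P})\ge\mathbb E_{\mathbb P'}[\ell]-\eta$ for every $\eta>0$. $\blacksquare$

## Appendix C. Examples for Section 3.4

These examples are not used in the proofs above. All of them use the $1$-norm, and $e_i$ denotes the $i$-th unit vector.

**Example C.1 (A fixed gap is needed for $O(1)$).** Let $p$ be uniform on $\Sigma=\{e_1,\dots,e_4\}$, and let $\mathcal N=\mathcal B(0,1)$, so that $\mathrm{LP}_{\mathcal N}=\mathrm{TV}$. Take
$$\mathcal X=[-1,1]^4,\quad \ell(x,\xi)=\langle x,\xi\rangle,\quad \alpha=0.1,\quad r=\mathrm{KL}\big((0.3,0.2,0.25,0.25)\,\|\,p\big).$$
Let $T$ be a multiple of $10$. Whenever all $\hat p_i\ge0.1$, the adversary moves $\alpha T-1$ points from a least frequent symbol to a most frequent one.

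In that case put $f_i=\log(\hat p_i/p_i)$ and $\omega=\max f-\min f<3$. Every $q$ with $\mathrm{TV}(\hat{\mathbb P}_T,q)\le\alpha$ satisfies
$$\mathrm{KL}(q\|p)\ge\sum_iq_if_i\ge\mathrm{KL}(\hat p\|p)+(\alpha-1/T)\,\omega-\alpha\omega\ge\mathrm{KL}(\hat p\|p)-3/T.$$
If $\mathrm{KL}(\hat p\|p)>r+3/T$, then $p$ lies outside the compact convex set $\mathcal U(\hat{\mathbb P}_T)$, and HR disappoints at a separating vector $x$.

There are order $T^2$ values of $(\hat p_3,\hat p_4)$ in a small fixed neighborhood of $(0.25,0.25)$. For each, lower $\hat p_2$ from about $0.25$ to about $0.15$ in steps of $1/T$, raising $\hat p_1$ accordingly. For large $T$, the divergence crosses $r+3/T$ in increments of size $O(1/T)$. By Stirling's formula, the first histogram past this threshold has probability of order $T^{-3/2}e^{-rT}$. So HR disappoints with probability at least $c\sqrt T\,e^{-rT}$ for some $c>0$.

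The next two examples use the two-cell bound $\mathrm{KL}(\mathbb Q\|\mathbb P')\ge\mathbb Q(Z)\log(1/\mathbb P'(Z))-\log2$, valid for any Borel set $Z$. It gives
$$\mathbb Q(Z)\ge\tfrac14\ \text{ and }\ \mathrm{KL}(\mathbb Q\|\mathbb P')\le r\quad\Longrightarrow\quad\mathbb P'(Z)\ge\kappa:=e^{-4(r+\log2)}. \tag{5}$$

**Example C.2 (Radius versus diameter).** Let $\Sigma=\{0,e_1/2,\dots,e_d/2\}$, let $\mathbb P$ be uniform on the nonzero points, and leave the data uncorrupted. Take $\mathcal X=[0,1]^d$, $\ell(x,\xi)=2\langle x,\xi\rangle$, $\mathcal N=\mathcal B(0,1/4)$, $\alpha=1/4$, $\delta=1/2$ and $r>0$.

A single ball of radius $\delta$ covers $\Sigma$. The radius version of the bound would thus say that HR with parameters $(\mathcal B(0,3/4),3/4,r)$ disappoints with probability at most $8e^{-rT}$.

Let $Z$ consist of $0$ and the observed points, and let $x$ be the indicator of the unobserved coordinates. Distinct nonzero points are at distance $1$, so every feasible $\mathbb Q$ has $\mathbb Q(Z)\ge1/4$. By (5), the prediction at $x$ is at most $1-\kappa$. The true cost is at least $1-T/d$. For $d>T/\kappa$, disappointment is therefore certain, however large $T$ is.

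**Example C.3 (Condition (4) cannot be dropped).** Let $\Sigma=\{0,1\}$, $\mathcal N=[-1,1]$, $\ell(x,\xi)=\xi$, $\alpha=1/2$ and $r>0$. Let $\hat{\mathbb P}$ be the point mass at $0$. Then $\hat c^{\mathcal N,\alpha,r}_{\mathrm{HR}}(x,\hat{\mathbb P})=1$. The predictor $\hat c^{\mathcal N^\circ,\alpha,r}_{\mathrm{HR}}$ satisfies (3) by Theorem 3.1. Yet (5) with $Z=\{0\}$ shows that its value at $\hat{\mathbb P}$ is at most $1-\kappa$.
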